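\documentclass[11pt,twoside]{article}
\title{\bf A Short Convergence Analysis of the Frank-Wolfe Algorithm in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsfonts}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{eg}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\maketitle

\begin{abstract}
The Frank-Wolfe algorithm minimizes a convex function $f$ over a bounded convex set by solving
linearized subproblems. In 2017, H.-K. Xu showed that in a Banach space its function values converge
when $f'$ is uniformly continuous, and gave an explicit $O(1/k^{\sigma-1})$ bound for line minimization
when $f$ has a finite curvature constant of order $\sigma$. We give short, self-contained proofs of
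these results, with the same constants and for composite objective functions.
The rate follows from one observation: for every $a\ge0$, the $k$th error multiplied by $(k+a)^\sigma$
increases by at most a fixed constant per iteration. This replaces the optimization of the stepsize,
the two regimes and the nonlinear recurrence lemma of earlier proofs.
The same observation gives Xu's open loop bound for the stepsizes $\sigma/(k+2)$.
An example shows that this last bound, originally stated for all open loop stepsizes,
is false in that generality.
\end{abstract}

\section{Introduction}

The Frank-Wolfe algorithm (FWA) \cite{FW1956} and its generalization (gFWA) \cite{BLM2009} address the problem
\begin{equation}\label{min}
\min_{x\in C}\ \varphi(x):=f(x)+g(x),
\end{equation}
where $C$ is a bounded convex subset of a Banach space, $f$ and $g$ are convex, and $f$ is differentiable.
Given $x_0\in C$, gFWA computes
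\begin{subequations}\label{alg}
\begin{align}
\bar x_k&\in\arg\min_{x\in C}\ \langle f'(x_k),x\rangle+g(x),\label{alg:a}\\
x_{k+1}&=x_k+\gamma_k(\bar x_k-x_k).\label{alg:b}
\end{align}
\end{subequations}
FWA is the case $g=0$, so every result below covers both algorithms.
The stepsizes $\gamma_k\in[0,1]$ come either from the line minimization search
\begin{equation}\label{ls}
\gamma_k\in\arg\min_{0\le\gamma\le1}\varphi(x_k+\gamma(\bar x_k-x_k))
\end{equation}
or from an open loop rule \cite{DH1978}, that is, a sequence with
\begin{equation}\label{ol}
\gamma_k\to0,\qquad \sum_{k=0}^\infty\gamma_k=\infty.
\end{equation}

Xu \cite{Xu2017} analyzed both rules without assuming that $f'$ is Lipschitz continuous.
His main results are the convergence of $\varphi(x_k)$ to the optimal value when $f'$ is uniformly continuous,
and rates in terms of a curvature constant of order $\sigma$.
Rates of the same order are due to Nesterov \cite{Ne2018} for H\"older continuous gradients, and to
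Gutman and Pe\~na \cite{GP2023} and Pe\~na \cite{Pe2023} under curvature conditions.

Xu's bound for line minimization records the dependence on the initial error as well as the order.
The proofs of such bounds in \cite{Xu2017,Pe2023}, and in the recent paper \cite{Zh2026}, have three stages.
One minimizes an upper model over the stepsize, distinguishes whether the minimizer is interior or equal to $1$,
and solves the resulting nonlinear recurrence by a separate lemma.
We show that all three stages can be omitted.

This paper contributes the following.
\begin{itemize}
\item
A proof of the convergence theorems \cite[Theorems 3.2, 3.3, 5.1 and 5.2]{Xu2017} without an integral formula,
an auxiliary null sequence or a quoted lemma on sequences. This part only streamlines standard arguments.
\item
A proof of the rate theorems for line minimization \cite[Theorems 4.9 and 5.4]{Xu2017}, with their exact constants,
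by Bernoulli's inequality and a telescoping sum. This is the main simplification.
\item
A correction of the open loop rate theorems \cite[Theorems 4.10 and 5.5]{Xu2017}.
They are false under (\ref{ol}) alone. The same telescoping sum proves their bound for explicit stepsizes.
\end{itemize}
The supplementary results of \cite{Xu2017} on convergence of the points $x_k$ are not considered here.

Section \ref{sec:pre} fixes the assumptions and proves the usual one-step inequality.
Section \ref{sec:conv} derives convergence from it, and Section \ref{sec:rate} derives the rates.
Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $C$ is a nonempty closed bounded convex subset of a real Banach space $X$, and $\delta={\rm diam}(C)$.
The functions $f,g:X\to(-\infty,\infty]$ are convex, both are finite on $C$, and $f$ has a Fr\'echet derivative
$f'(x)\in X^*$ at each $x\in C$. As in \cite{Xu2017}, the algorithm is assumed to be well defined:
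the minimum in (\ref{alg:a}) is attained, and so is the minimum in (\ref{ls}) when that rule is used.
Any minimizers may be chosen. We write
$$\varphi^*=\inf_C\varphi,\qquad \theta_k=\varphi(x_k)-\varphi^*\ge0.$$
The smoothness of $f$ enters only through the largest linearization error at stepsize $\tau\in[0,1]$,
$$R(\tau)=\sup_{x,s\in C}\big\{f(x+\tau(s-x))-f(x)-\tau\langle f'(x),s-x\rangle\big\}\in[0,\infty].$$
Note that $R(0)=0$.

\begin{definition}
A number $\tau\in[0,1]$ is \emph{admissible at step $k$} if
$\varphi(x_{k+1})\le\varphi(x_k+\tau(\bar x_k-x_k))$.
\end{definition}

Thus $\gamma_k$ is always admissible at step $k$, and under line minimization every $\tau\in[0,1]$ is.
The next inequality is classical; see, for instance, \cite{Ja2013,Ne2018}.

\begin{lemma}\label{le:step}
The value $\varphi^*$ is finite, and every $\tau$ admissible at step $k$ satisfies
\begin{equation}\label{step}
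\theta_{k+1}\le(1-\tau)\theta_k+R(\tau).
\end{equation}
\end{lemma}

\begin{proof}
The convex function $m(x)=f(x_k)+\langle f'(x_k),x-x_k\rangle+g(x)$ equals $\varphi$ at $x_k$, and $m\le\varphi$
because $f$ is convex. Since $\bar x_k$ minimizes $m$ over $C$, we get $-\infty<m(\bar x_k)\le\varphi^*$.
With $y=x_k+\tau(\bar x_k-x_k)$ it follows that
$$\varphi(x_{k+1})\le\varphi(y)\le m(y)+R(\tau)\le(1-\tau)\varphi(x_k)+\tau\varphi^*+R(\tau).$$
Subtract $\varphi^*$.
\end{proof}

\section{Convergence of the Algorithm}\label{sec:conv}

Let $\omega(t)=\sup\{\|f'(x)-f'(y)\|:x,y\in C,\ \|x-y\|\le t\}$.
For $x,s\in C$ and $y=x+\tau(s-x)$, the gradient inequality at the point $y$ gives
$$f(y)-f(x)-\langle f'(x),y-x\rangle\le\langle f'(y)-f'(x),y-x\rangle\le\tau\delta\,\omega(\tau\delta).$$
Hence uniform continuity of $f'$ on $C$ implies
\begin{equation}\label{small}
\lim_{\tau\to0^+}\frac{R(\tau)}{\tau}=0.
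\end{equation}

\subsection{Stepsizes by Line Minimization Search}

\begin{theorem}\label{th:conv-ls}
If $f'$ is uniformly continuous on $C$ and the stepsizes satisfy (\ref{ls}), then
$\{\varphi(x_k)\}$ is nonincreasing and converges to $\varphi^*$.
\end{theorem}

\begin{proof}
By (\ref{step}) with $\tau=0$, the sequence $\{\theta_k\}$ is nonincreasing, so it has a limit $\theta\ge0$.
Letting $k\to\infty$ in (\ref{step}) gives $\theta\le R(\tau)/\tau$ for every $\tau\in(0,1]$.
By (\ref{small}), $\theta=0$.
\end{proof}

\subsection{Stepsizes by Open Loop Rule}

\begin{theorem}\label{th:conv-ol}
If $f'$ is uniformly continuous on $C$ and the stepsizes satisfy (\ref{ol}), then $\varphi(x_k)\to\varphi^*$.
\end{theorem}

\begin{proof}
Let $\varepsilon>0$. By (\ref{small}) and $\gamma_k\to0$, there is $N$ such that $R(\gamma_k)\le\varepsilon\gamma_k$
for $k\ge N$. For these $k$, (\ref{step}) gives $\theta_{k+1}-\varepsilon\le(1-\gamma_k)(\theta_k-\varepsilon)$. Therefore
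$$\theta_n-\varepsilon\le\theta_N\prod_{k=N}^{n-1}(1-\gamma_k)
\le\theta_N\exp\Big(-\sum_{k=N}^{n-1}\gamma_k\Big)\to0\quad(n\to\infty).$$
So $\limsup_n\theta_n\le\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\begin{remark}
Subtracting $\varepsilon$ and multiplying out is a well-known device. It is the usual way to prove the lemma on
sequences quoted in \cite[Lemma 2.3]{Xu2017}, and it is applied to FWA with a Lipschitz gradient in
\cite[Corollary 6]{RT2026}.
\end{remark}

\section{Rate of Convergence of the Algorithm}\label{sec:rate}

\subsection{Curvature Constant and a Telescoping Inequality}

\begin{definition}[{\cite[Definition 4.5]{Xu2017}}; see \cite{Ja2013} for $\sigma=2$]
For $\sigma>1$, the curvature constant of order $\sigma$ of $f$ over $C$ is
$$C_f^{(\sigma)}=\sup_{0<\tau\le1}\frac{\sigma R(\tau)}{\tau^\sigma}.$$
\end{definition}

The range of interest is $\sigma\in(1,2]$, but the proofs do not need $\sigma\le2$.
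If $f'$ is $\nu$-H\"older continuous on $C$ with constant $L_\nu$, where $0<\nu\le1$, then integration along
segments gives $R(\tau)\le\int_0^\tau L_\nu(t\delta)^\nu\delta\,dt$, that is,
\begin{equation}\label{holder}
C_f^{(1+\nu)}\le L_\nu\delta^{1+\nu}.
\end{equation}

All the rates come from the following lemma by a choice of the shift $a$.

\begin{lemma}\label{le:tel}
Let $\sigma>1$, $C_f^{(\sigma)}\le M<\infty$, $a\ge0$ and $\ell\ge\sigma$.
Suppose that at each step $k\ge0$ there is an admissible $\tau_k$ with
\begin{equation}\label{window}
\min\Big\{1,\frac{\sigma}{k+a+1}\Big\}\le\tau_k\le\frac{\ell}{k+a+1}.
\end{equation}
Then
\begin{equation}\label{tel}
(k+a)^\sigma\theta_k\le a^\sigma\theta_0+k\,\frac{\ell^\sigma M}{\sigma},\qquad k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Put $t=k+a+1\ge1$. By (\ref{window}) and Bernoulli's inequality,
$$1-\tau_k\le\max\{0,\,1-\sigma/t\}\le(1-1/t)^\sigma.$$
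Also $R(\tau_k)\le(M/\sigma)(\ell/t)^\sigma$. Multiplying (\ref{step}) by $t^\sigma$ thus gives
$$(k+1+a)^\sigma\theta_{k+1}\le(k+a)^\sigma\theta_k+\frac{\ell^\sigma M}{\sigma}.$$
Sum over $k$.
\end{proof}

\subsection{Stepsizes by Line Minimization Search}

\begin{theorem}\label{th:rate-ls}
Let $\sigma>1$, $0<M<\infty$ and $C_f^{(\sigma)}\le M$. If the stepsizes satisfy (\ref{ls}), then for all $k\ge0$,
\begin{equation}\label{rate-ls}
\varphi(x_k)-\varphi^*\le
\frac{\theta_0}{\Big(1+\frac1\sigma\big(\frac{\theta_0}{M}\big)^{\frac1{\sigma-1}}\,k\Big)^{\sigma-1}}.
\end{equation}
In particular:
\begin{itemize}
\item
if $f'$ is $\nu$-H\"older continuous on $C$ with constant $L_\nu$, then (\ref{rate-ls}) holds with $\sigma=1+\nu$
and any positive $M\ge L_\nu\delta^{1+\nu}$, and the rate is $O(1/k^\nu)$;
\item
if $f'$ is $L$-Lipschitz on $C$ and $L\delta>0$, then
$\varphi(x_k)-\varphi^*\le\theta_0\big/\big(1+\frac{\theta_0}{2L\delta^2}\,k\big)$.
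\end{itemize}
\end{theorem}

\begin{proof}
Since $\{\theta_k\}$ is nonincreasing, we may assume $\theta_0>0$. Define $a>0$ by
$a^{\sigma-1}\theta_0=\sigma^{\sigma-1}M$. Every $\tau\in[0,1]$ is admissible, so Lemma \ref{le:tel} applies
with $\ell=\sigma$ and yields
$$(k+a)^\sigma\theta_k\le a^\sigma\theta_0+k\sigma^{\sigma-1}M=(k+a)\,a^{\sigma-1}\theta_0.$$
Hence $\theta_k\le\theta_0/(1+k/a)^{\sigma-1}$, which is (\ref{rate-ls}).
The particular cases follow from (\ref{holder}).
\end{proof}

With $M=C_f^{(\sigma)}$, (\ref{rate-ls}) is exactly the bound of \cite[Theorems 4.9 and 5.4]{Xu2017}.
If $C_f^{(\sigma)}=0$, letting $M\to0$ shows that $\theta_k=0$ for $k\ge1$.

\begin{remark}
The proof in \cite{Xu2017} passes through the nonlinear recurrence
$$\theta_{k+1}\le\theta_k-\frac{\sigma-1}{\sigma}\,M^{-\frac1{\sigma-1}}\,\theta_k^{\frac{\sigma}{\sigma-1}}$$
and a lemma from Polyak's book \cite{Po1987}. The recurrence is derived there for large $k$ and then assumed for all $k$,
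which leaves the stated constant unjustified. Pe\~na \cite[Theorem 1]{Pe2023} and Zhao \cite[Theorem 3.1]{Zh2026}
treat the early iterations as a separate regime and then apply a lemma of the same kind.
(Their theorems also cover duality gaps and other growth conditions, which we do not address.)
In the proof above, the early and late iterations obey the same linear inequality.

The shortest earlier proof we know of the order $O(1/k^{\sigma-1})$ is that of Gutman and Pe\~na
\cite[Proposition 1]{GP2023}, an induction that uses the weighted arithmetic-geometric mean inequality
in both the base case and the inductive step. Its bound $M(\sigma/(k+\sigma))^{\sigma-1}$ is the right side of
(\ref{rate-ls}) at $\theta_0=M$, so it does not give (\ref{rate-ls}) when $\theta_0<M$.
\end{remark}

\begin{remark}
The ingredients of Lemma \ref{le:tel} have precedents. Comparing line minimization with a prescribed stepsize
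is standard \cite{Ja2013}. Weighted telescoping is used by Freund and Grigas \cite[Theorem 2.1]{FG2016},
Nesterov \cite{Ne2018}, and Doikov and Nesterov \cite[Theorems 1 and 4]{DN2023}; the last two authors also use
powers of $k$ as weights for second-order methods \cite{DN2020}.
For $\sigma=2$, our shift $a=2M/\theta_0$ is that of the warm start rule in \cite[Section 4]{FG2016}.
What we add is the use of the shifted power $(k+a)^\sigma$ together with Bernoulli's inequality.
Every step then contributes the same constant, so no sum or product remains to be estimated,
and the shift is free to match any initial error.
\end{remark}

\begin{remark}
Nothing is lost against the bound \cite[(30)]{Pe2023}, as far as function values are concerned.
Taking $\tau=1$ in (\ref{step}) gives $\theta_1\le M/\sigma$. Lemma \ref{le:tel}, applied from the starting point $x_1$
with $\ell=\sigma$ and $a=\sigma^{\sigma/(\sigma-1)}$, then gives that bound:
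$$\theta_k\le M\Big(\frac{\sigma}{k-1+\sigma^{\sigma/(\sigma-1)}}\Big)^{\sigma-1},\qquad k\ge1.$$
\end{remark}

\subsection{Stepsizes by Open Loop Rule}

\begin{theorem}\label{th:rate-ol}
Let $\ell\ge\sigma>1$ and $C_f^{(\sigma)}<\infty$, and put $\Delta=\max\{\theta_0,C_f^{(\sigma)}/\sigma\}$.
If the stepsizes $\gamma_k\in(0,1]$ satisfy
\begin{equation}\label{ol2}
\min\Big\{1,\frac{\sigma}{k+2}\Big\}\le\gamma_k\le\frac{\ell}{k+2},\qquad k\ge0,
\end{equation}
then
\begin{equation}\label{rate-ol}
\varphi(x_k)-\varphi^*\le\frac{\ell^\sigma\Delta}{(k+1)^{\sigma-1}},\qquad k\ge0.
\end{equation}
In particular:
\begin{itemize}
\item
the stepsizes $\gamma_k=\min\{1,\sigma/(k+2)\}$ give the bound $\sigma^\sigma\Delta/(k+1)^{\sigma-1}$;
\item
the stepsizes $\gamma_k=2/(k+2)$ give the rate $O(1/k^\nu)$ whenever $f'$ is $\nu$-H\"older continuous on $C$,
$0<\nu\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
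Lemma \ref{le:tel} with $a=1$, $\tau_k=\gamma_k$ and $M=\sigma\Delta$ gives
$$(k+1)^\sigma\theta_k\le\theta_0+k\ell^\sigma\Delta\le(k+1)\ell^\sigma\Delta.$$
For the first particular case take $\ell=\sigma$. For the second take $\ell=2$ and $\sigma=1+\nu$, and use (\ref{holder}).
\end{proof}

The bound $\sigma^\sigma\Delta/(k+1)^{\sigma-1}$ is that of \cite[Theorem 5.5]{Xu2017}, and it implies the bound
$\sigma^\sigma\Delta/k^{\sigma-1}$ of \cite[Theorem 4.10]{Xu2017}. Both are asserted there for every sequence in $(0,1]$
satisfying (\ref{ol}). However, the induction in \cite[Lemma 4.11]{Xu2017} is checked only at the most favorable
stepsize, not at the given $\gamma_k$. Some restriction such as (\ref{ol2}) is unavoidable.

\begin{eg}\label{eg:slow}
Let $X=\mathbb R$, $C=[0,1]$, $f(x)=x^2$, $g=0$ and $x_0=1$. Then $R(\tau)=\tau^2$, so $C_f^{(\sigma)}=\sigma$ for
every $\sigma\in(1,2]$. Put
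$$b_k=\frac1{\log(k+e)},\qquad \gamma_k=1-\frac{b_{k+1}}{b_k}\in(0,1).$$
Then $\gamma_k\to0$. The series $\sum\gamma_k$ diverges, because
$\sum_{k\ge N}\gamma_k\ge\sum_{k\ge N}(b_k-b_{k+1})/b_N=1$ for every $N$. So (\ref{ol}) holds.
Whenever $x_k>0$ we have $\bar x_k=0$ and $x_{k+1}=(1-\gamma_k)x_k$. Hence $x_k=b_k$ and
$$\theta_k=\frac1{\log^2(k+e)},$$
which is not $O(1/k^{\sigma-1})$ for any $\sigma>1$.
\end{eg}

\section{Conclusion}\label{sec:end}

The convergence and the rates of FWA and gFWA in Banach spaces all follow from the one-step inequality (\ref{step}).
\begin{itemize}
\item
If $f'$ is uniformly continuous, then $R(\tau)=o(\tau)$. This gives convergence under line minimization
and under every open loop rule.
\item
If $C_f^{(\sigma)}$ is finite, then the increments of $(k+a)^\sigma\theta_k$ are bounded above by a constant
under (\ref{window}). The shift $a=\sigma(M/\theta_0)^{1/(\sigma-1)}$ gives Xu's bound for line minimization,
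and the shift $a=1$ gives his open loop bound for $\gamma_k=\min\{1,\sigma/(k+2)\}$.
\item
The conditions (\ref{ol}) alone guarantee no polynomial rate, even for a quadratic function on an interval.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BLM2009}
K. Bredies, D. A. Lorenz and P. Maass,
A generalized conditional gradient method and its connection to an iterative shrinkage method,
Comput. Optim. Appl. 42 (2009), 173-193.

\bibitem{DN2020}
N. Doikov and Yu. Nesterov,
Convex optimization based on global lower second-order models, arXiv:2006.08518, 2020.

\bibitem{DN2023}
N. Doikov and Yu. Nesterov,
Affine-invariant contracting-point methods for convex optimization, arXiv:2009.08894, 2020.

\bibitem{DH1978}
J. C. Dunn and S. Harshbarger, Conditional gradient algorithms with open loop step size rules,
J. Math. Anal. Appl. 62 (1978), 432-444.

\bibitem{FW1956}
M. Frank and P. Wolfe, An algorithm for quadratic programming,
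Naval Res. Logist. Quart. 3 (1956), 95-110.

\bibitem{FG2016}
R. M. Freund and P. Grigas, New analysis and results for the Frank-Wolfe method,
Math. Program. 155 (2016), 199-230. Numbering as in arXiv:1307.0873.

\bibitem{GP2023}
D. H. Gutman and J. F. Pe\~na, Perturbed Fenchel duality and first-order methods,
arXiv:1812.10198, version of August 2020.

\bibitem{Ja2013}
M. Jaggi, Revisiting Frank-Wolfe: Projection-free sparse convex optimization,
Proceedings of the 30th International Conference on Machine Learning, PMLR 28 (2013), 427-435.

\bibitem{Ne2018}
Yu. Nesterov, Complexity bounds for primal-dual methods minimizing the model of objective function,
Math. Program. 171 (2018), 311-330.

\bibitem{Pe2023}
J. F. Pe\~na, Affine invariant convergence rates of the conditional gradient method,
SIAM J. Optim. 33 (2023), no. 4, 2654-2674. Numbering as in arXiv:2112.06727.

\bibitem{Po1987}
B. T. Polyak, Introduction to Optimization, Optimization Software, New York, 1987.

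\bibitem{RT2026}
P. Richt\'arik and Z. Tovmasyan, Frank-Wolfe is approximate broximal gradient descent,
arXiv:2611.02942, 2026.

\bibitem{Xu2017}
H.-K. Xu, Convergence analysis of the Frank-Wolfe algorithm and its generalization in Banach spaces,
arXiv:1710.07367, 2017.

\bibitem{Zh2026}
R. Zhao, On the convergence rate of the duality gap in the generalized Frank-Wolfe method under the weak
growth condition, arXiv:2608.23767, 2026.

\end{thebibliography}
\end{document}
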